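# Learnability for k-Valued Lambek Grammars: From Proof Structures to One Bit per Sentence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid Lambek grammars are known to be learnable in the limit from proof-tree structures, and not from strings. We prove that, for every $k$, the $k$-valued Lambek grammars, with or without product, are learnable from strings that each carry one bit. The bit is a fixed computable function of an untyped normal proof of the string. From complete structures we obtain a consistent, conservative and set-driven learner, although finite elasticity fails already for $k=1$. Both results rest on a decomposition of proofs which also shows that inclusion between the structure languages of two Lambek grammars is decidable, and in fact EXPTIME-complete. This answers a question left open by Bonato.

**Key-words:** formal learning theory, Lambek calculus, categorial grammars, proof structures, decidability

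## 1 Introduction

> *[A language] makes infinite use of finite means.*
>
> Wilhelm von Humboldt, as quoted by Noam Chomsky in [Cho65].

In the model of learning proposed by Gold [Gol67], a learner receives the sentences of a language one after another and must eventually settle on a grammar for it. Nobody tells the learner which sentences are wrong, so a guess that is too general is never refuted. Whether a class of grammars can be learnt therefore depends both on the class and on how much each example reveals.

For Lambek grammars [Lam58] the principal results lie at two extremes. If every sentence comes with its entire proof, with only the types erased, then the *rigid* grammars, which have one type per word, are learnable [BR01, Bon06]. If the sentence comes alone, they are not [FL02a, FL02b]. Bonato closes his study by asking for learning with $k$ types per word, for learning from poorer input, and for a procedure deciding inclusion between structure languages. We supply all three. Our main theorem holds for every $k$ and replaces the proof by a single bit.

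Section 2 recalls Gold's model and compares our results with earlier ones. Sections 3 and 4 describe Lambek grammars and their structures. Section 5 decomposes these structures and solves the inclusion problem. Section 6 establishes the properties of $k$-valued grammars that we need. Section 7 treats learning from structures, and Section 8 learning from annotated strings.

## 2 Grammatical Inference

### 2.1 Basic Notions

Let $\mathcal G$ be an effectively enumerated class of grammars. Each $G$ generates a set $\Lambda(G)$ of examples, and we assume that membership is decidable uniformly in $G$.

A *learning function* is a partial map from finite sequences of examples to grammars. It *learns* $\mathcal G$ if, on every enumeration of every $\Lambda(G)$ with $G\in\mathcal G$, its outputs are eventually equal to a single $G'\in\mathcal G$ with $\Lambda(G')=\Lambda(G)$. The class is *effectively learnable* if a computable function learns it. Following [Kan98], a learning function is

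- *prudent* if all its outputs belong to $\mathcal G$;
- *responsive* if it is defined whenever the examples lie in one language of the class;
- *consistent* if its output generates the examples;
- *set-driven* if its output depends only on the set of examples;
- *conservative* if it keeps its output as long as that output generates the new examples.

A class has *infinite elasticity* if it contains languages $L_n$ for which there are examples $e_n\notin L_n$ with $\{e_0,\dots,e_n\}\subseteq L_{n+1}$ for all $n$. Otherwise it has *finite elasticity*. A *limit point* is a language of the class which is the union of an infinite strictly increasing chain in the class.

**Theorem 2.1** ([Gol67]; see [Kan98]). *A class with a limit point is not learnable.*

**Theorem 2.2** (Angluin [Ang80]). *Suppose that one can recursively enumerate, uniformly in $G\in\mathcal G$, a finite set $T_G\subseteq\Lambda(G)$ such that no $G'\in\mathcal G$ satisfies $T_G\subseteq\Lambda(G')\subsetneq\Lambda(G)$. Then $\mathcal G$ is effectively learnable.*

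### 2.2 Kanazawa's Results

Building on the unification algorithm of Buszkowski and Penn [BP90], Kanazawa [Kan98] proved that $k$-valued classical categorial grammars are learnable from structures and from strings. He first shows that rigid structure languages have finite elasticity. He then transports this property along finite-valued relations. Béchet and Foret [BF06] obtained learnability from structures for $k$-valued *non-associative* Lambek grammars.

### 2.3 Bonato and Retoré's Results

For the associative calculus, rigid grammars are learnable from proof-tree structures [BR01, Bon06], and rigid grammars with product are learnable from proof frames [BR14]. The latter paper remarks that $k$-valued grammars can be handled by trying all unifications, as Kanazawa does, but its convergence theorem concerns rigid grammars. Kanazawa's convergence argument does not carry over, since finite elasticity fails (Corollary 6.2). His learner also compares structure languages by inclusion, and [Bon06] lists the decidability of this comparison as open.

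The theorem of [Bon06] is stated for all structures, while its algorithm begins by normalizing them. An $\eta$-reduction can enlarge the set of grammars that generate a structure, so all structures and normal structures give two different learning problems. We treat both.

### 2.4 Results on Strings

Foret and Le Nir [FL02a, FL02b] constructed limit points among the string languages of rigid Lambek grammars, including product-free ones.

In a more general setting, Charikar, Kleinberg and Pabbaraju [CKP26a, CKP26b] study the identification of countable collections of languages from strings marked with a few colours. Their colourings depend on the target language. Our annotations are computed from a single untyped proof, by a rule that is the same for all grammars.

### 2.5 Our Results

The following hold with or without product, and both for all proofs and for normal proofs.

1. For every $k$, the $k$-valued Lambek grammars are effectively learnable from strings annotated with one bit (Theorem 8.4). By the result of Foret and Le Nir, the bit cannot be removed. Nor can the bound $k$ (Proposition 8.6).
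2. From structures, the same class is learnt by an algorithm with all five properties of Section 2.1 (Theorem 7.2).
3. Inclusion between the structure languages of arbitrary Lambek grammars is EXPTIME-complete (Theorem 5.4).

The choice of annotation matters. For normal proofs, even the exact number of discharged hypotheses is not enough (Proposition 8.7).

## 3 Lambek Grammars

The *atoms* are a constant $s$ and countably many variables. *Types* are built from atoms with $/$, $\backslash$ and the product $\cdot$. The *length* $|A|$ of a type is its number of atom occurrences. A *substitution* replaces variables by types and fixes $s$. Derivability refers to the associative Lambek calculus with non-empty antecedents. We use three published facts.

**Proposition 3.1** ([Lam58]; see [MR12]). *Derivable sequents are closed under cut and substitution. Each has a cut-free proof whose axioms are atomic. In particular, derivability is in NP, and the calculus is conservative over its product-free fragment.*

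**Proposition 3.2** (see [Pen93]). *Interpret types in the free group on the atoms by $[p]=p$, $[A\cdot B]=[A][B]$, $[A/B]=[A][B]^{-1}$ and $[B\backslash A]=[B]^{-1}[A]$. If $A_1,\dots,A_n\vdash C$ is derivable, then $[A_1]\cdots[A_n]=[C]$. In particular, each atom occurs an even number of times in a derivable sequent.*

**Proposition 3.3** (Roorda's interpolation lemma [Roo91, Pen93]). *Let $\Gamma,\Pi,\Delta\vdash C$ be derivable, with $\Pi$ non-empty. There is a type $E$, possibly with product, such that $\Pi\vdash E$ and $\Gamma,E,\Delta\vdash C$ are derivable, and each atom occurs in $E$ at most as often as in $\Pi$ and at most as often as in $\Gamma,\Delta,C$.*

Fix a finite alphabet $\Sigma$ of *words*. A *Lambek grammar* $G$ assigns a finite set $G(a)$ of types to each word $a$. We view it as a set of assignments $a\mapsto A$. Its string language $\mathrm L(G)$ consists of the strings $a_1\cdots a_n$ such that $A_1,\dots,A_n\vdash s$ is derivable for some $A_i\in G(a_i)$. Its *size* is the number of occurrences of atoms and connectives in its assignments.

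The grammar is *$k$-valued* if every $G(a)$ has at most $k$ elements. We write $\mathcal G_k$ for this class. The product may be allowed throughout or excluded throughout; only interpolants will need it.

## 4 Proofs as Grammatical Structures

### 4.1 Frames

A sequent is *balanced* if every atom occurring in it occurs exactly twice. Regarding the two occurrences as the ends of an axiom link, we obtain a sequent notation for proof frames (compare [BR14]).

**Definition 4.1** (Frame). A *frame* is a sequence $F=(a_1:B_1,\dots,a_n:B_n)$ of words with types, taken up to renaming of variables, such that $B_1,\dots,B_n\vdash s$ is derivable and balanced. Its *yield* is $a_1\cdots a_n$ and its *width* is $\max_i|B_i|$. It is *reduced* if no compound type occurs twice as a subtype in $B_1,\dots,B_n$.

A grammar $G$ *generates* $F$ if some substitution $\sigma$ satisfies $\sigma B_i\in G(a_i)$ for all $i$. The frames generated by $G$ form the set $\mathrm{FL}(G)$, and the reduced ones form $\mathrm{RFL}(G)$.

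**Example 4.2.** Here is a reduced frame of width 3:
$$\big(\textbf{he}:s/(x\backslash y),\quad \textbf{likes}:(x\backslash z)/u,\quad \textbf{him}:(z/u)\backslash y\big).$$

The width of a frame of $G$ is at most the greatest length of a type of $G$. Hence the frames of $G$ with a given yield form a finite computable set. Composing substitutions shows that $\sigma[G]\subseteq G'$ implies $\mathrm{FL}(G)\subseteq\mathrm{FL}(G')$.

**Lemma 4.3.** *If $A_i\in G(a_i)$ and $A_1,\dots,A_n\vdash s$ is derivable, then $G$ generates a frame $(a_1:B_1,\dots,a_n:B_n)$ with $|B_i|=|A_i|$ for all $i$. Moreover, $\mathrm L(G)$ is the set of yields of $\mathrm{FL}(G)$, and also of $\mathrm{RFL}(G)$.*

*Proof.* Take a cut-free proof with atomic axioms. Give each axiom its own variable, except that the axiom from which the succedent descends keeps $s$. The new end-sequent is the required frame. Conversely, yields of frames of $G$ belong to $\mathrm L(G)$, by substitution.

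It remains to shorten a frame that is not reduced. In such a frame some type $x\circ y$ occurs twice, where $x,y$ are variables and $\circ$ is a connective. In a cut-free proof with atomic axioms, the two occurrences have opposite polarities. One is therefore introduced by a two-premise rule and the other by a one-premise rule.

The one-premise rule needs both $x\vdash x$ and $y\vdash y$ above it, so it comes lower. These axioms are then the premises of the two-premise rule, and the remaining $x$ and $y$ are passive between the two inferences. Replace the upper inference by an axiom $z\vdash z$, let $z$ stand for the passive pair, and omit the lower inference. We obtain a smaller frame with the same yield, of which the original is an instance. ∎

Say that two positions $i\ne j$ of a frame are *linked* if $B_i$ and $B_j$ share a variable.

**Lemma 4.4.** *A frame has no positions $i<p<l<q$ with $i$ linked to $l$ and $p$ linked to $q$.*

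*Proof.* Let $x$ and $y$ be variables witnessing the two links. Apply Proposition 3.2 and send all other atoms to the identity. This gives $x^{\pm1}y^{\pm1}x^{\pm1}y^{\pm1}=1$, which is false in a free group. ∎

### 4.2 Proof-tree Structures

In this subsection types are product-free. Following [Tie99, Bon06], a *proof-tree structure* of $G$ is obtained from a natural deduction of $s$ from types of $G$ by attaching the words to the undischarged leaves and erasing all types. Its internal nodes are labelled $/E$, $\backslash E$, $/I$ or $\backslash I$. A node $/I$ discharges the rightmost leaf still undischarged in its subtree, and $\backslash I$ the leftmost. The structures of $G$ form the set $\mathrm{PL}(G)$.

A *$\beta$-redex* is a subtree $/E(/I(U),V)$ or its mirror image. An *$\eta$-redex* is a subtree $/I(/E(U,z))$, with $z$ a leaf, or its mirror image. A structure is *$\beta$-normal* if it has no $\beta$-redex, and *normal* if it has no redex of either kind. The normal structures of $G$ form the set $\mathrm{NPL}(G)$.

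Every derivable sequent has a normal deduction. It also has a *long* deduction, that is, a $\beta$-normal one in which every maximal application has an atomic type (see [MR12]).

The next proposition is a directional version of familiar facts about principal types of linear $\lambda$-terms [Hir91]. Its construction is the principal parse of [Bon06].

**Proposition 4.5.** *There is a computable map $T\mapsto F(T)$, from the structures generated by at least one grammar to frames, with the following properties.*

1. *$T\in\mathrm{PL}(G)$ if and only if $F(T)\in\mathrm{FL}(G)$.*
2. *The map restricts to bijections from $\beta$-normal structures to frames, and from normal structures to reduced frames.*
3. *If $T$ is $\beta$-normal, with $n$ words and $h$ introduction nodes, then $F(T)$ has $n+h$ distinct atoms.*

*Proof.* A *typing* of a subtree is the end-sequent of a deduction with that underlying tree. We define a sequent $P(U)$ for every typable $\beta$-normal tree $U$. There are two cases.

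- *Application.* The tree is a leaf, its head, applied successively to $U_1,\dots,U_r$, with $r\ge0$. Take $P(U_j)=(\Gamma_j\vdash C_j)$ with disjoint variables, and a fresh variable $x$. Give the head the type $(\cdots(x|C_r)|\cdots)|C_1$, where $B|C$ means $B/C$ or $C\backslash B$ according to the side of the argument. The antecedent of $P(U)$ lists this type and the $\Gamma_j$ in leaf order. Its succedent is $x$.
- *Introduction.* If $U=/I(V)$ and $P(V)=(\Gamma,A\vdash B)$, put $P(U)=(\Gamma\vdash B/A)$. The case of $\backslash I$ is symmetric.

By induction, $P(U)$ is balanced, it has one variable for each leaf, and its instances are exactly the typings of $U$. A $\beta$-normal structure $T$ has root type $s$, so it is an application. Define $F(T)$ by replacing the succedent variable of $P(T)$ with $s$. This gives (3), and (1) for $\beta$-normal $T$.

Contracting $/E(/I(U),V)$ puts $V$ in place of the discharged leaf. This preserves the order of the other leaves and their discharging nodes. The two trees have the same typings, because the discharged leaf can be given the type of $V$. Contraction removes nodes, so it terminates. For arbitrary $T$ we therefore define $F(T)$ through its $\beta$-normal form, and (1) follows.

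*Injectivity.* The succedent of $P(U)$ tells us which case applies, and in the second case we recover $P(V)$. In the first, the antecedent type containing $x$ gives the $C_j$ and their sides. By induction, any two types of a sequent $P(U_j)$ are joined by a chain of types sharing variables. Thus $\Gamma_j$ consists of those remaining antecedent types which are so joined to $C_j$. Hence $P(U)$ determines $U$.

*Normal structures give reduced frames.* We show by induction that no compound type occurs twice in $P(U)$ when $U$ is normal. In an application, each new compound subtype contains $x$, whose other occurrence is the whole succedent. So it occurs only once.

In an introduction the only new compound type is $B/A$. Suppose that it also occurs in $\Gamma$. Then $A$ and $B$ each occur twice in $P(V)$, so both are variables. It follows that $V$ is an application with $x=B$, whose last argument $U_r$ stands on the right and has $C_r=A$. The other occurrence of $A$ lies in the type of the head of $U_r$, and is also the entire type of the discharged leaf. So $U_r$ is that leaf, and $U$ is an $\eta$-redex, a contradiction.

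*Surjectivity.* Given a frame $F$, let $T$ be the structure of a long deduction of its sequent. Then $F=\sigma F(T)$, where $\sigma$ sends variables to atoms. Since $F$ is balanced, $\sigma$ is a renaming. If $F$ is reduced, take a normal deduction instead. Each variable occurs twice in $F(T)$, so its image cannot be compound, and again $\sigma$ is a renaming. ∎

Inclusion and learning for $\mathrm{PL}$ and $\mathrm{NPL}$ are thus the same problems as for $\mathrm{FL}$ and $\mathrm{RFL}$, respectively. From now on **$S$ stands for either $\mathrm{FL}$ or $\mathrm{RFL}$**, and a statement about $S$ is asserted for both.

## 5 Deciding Inclusion between Structure Languages

Pentus [Pen93] used interpolation in balanced sequents to prove that Lambek grammars are context-free. Kanazawa and Salvati [KS13] extended this equivalence to string-meaning relations. We use interpolation together with a second piece of information, which records how a grammar can type a part of a frame.

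### 5.1 Blocks and Summaries

Fix grammars $G_1,G_2$ and an integer $m\ge1$.

**Definition 5.1** (Block, summary). A *block* is a sequence $\pi=(a_0:B_0,\dots,a_r:B_r)$, with $r\ge1$ and all $|B_i|\le m$, in which

- $s$ occurs at most once and every variable at most twice;
- every variable of the *inner* types $B_1,\dots,B_{r-1}$ occurs exactly twice.

For $j=1,2$ put
$$R_j(\pi)=\{(\sigma B_0,\sigma B_r)\mid \sigma B_i\in G_j(a_i)\text{ for all }i\}.$$
A *summary* of $\pi$ is a tuple $(a_0:B_0,\ \Theta,\ a_r:B_r;\ R_1(\pi),R_2(\pi))$. If $r=1$, then $\Theta$ is empty. Otherwise $\Theta$ is a type without repeated atoms, possibly with product, such that $B_1,\dots,B_{r-1}\vdash\Theta$ is derivable.

By Proposition 3.2, the atoms of $\Theta$ are exactly those occurring once among the inner types. Each is $s$ or occurs in an end type, so $|\Theta|\le2m+1$. A variable is *hidden* if both its occurrences are inner. Renaming the variables of a block does not affect the relations $R_j$.

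Summaries are combined by the following **gluing rule**:
$$\frac{(a:A,\ \Theta,\ c:C;\ R_1,R_2)\qquad(c:C,\ \Theta',\ b:B;\ R'_1,R'_2)}{(a:A,\ \Theta'',\ b:B;\ R''_1,R''_2)}$$
Its conditions are:

- **(a)** in $A,\Theta,C,\Theta',B$, the atom $s$ occurs at most once, every variable at most twice, and every variable of $C$ exactly twice;
- **(b)** $\Theta''$ has no repeated atom, and $\Theta,C,\Theta'\vdash\Theta''$ is derivable;
- **(c)** $R''_j$ consists of the pairs $(X,Y)$ that equal $(\tau A,\tau B)$ for some substitution $\tau$ and satisfy $(X,Z)\in R_j$ and $(Z,Y)\in R'_j$ for some $Z$.

**Lemma 5.2.** *Let the premises be summaries of blocks $\pi,\pi'$, neither containing a hidden variable of the other. Form $\pi''$ by identifying the last entry of $\pi$ with the first entry of $\pi'$. Then $\pi''$ is a block if and only if (a) holds. In that case every conclusion of the rule is a summary of $\pi''$. Furthermore, $\pi''$ is then reduced if and only if $\pi$, $\pi'$ and the pair $A,B$ are reduced.*

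*Proof.* Hidden variables occur twice in $\pi''$ and not at all in $A,\Theta,C,\Theta',B$. Every other atom occurs equally often in these two sequences. This proves the first assertion.

Assume (a). By (b) and cut, the inner types of $\pi''$ derive $\Theta''$. Next consider a variable common to $\pi$ and $\pi'$ which does not occur in $C$. It cannot occur in an inner type of either block, since it would then occur three times in $\pi''$. Hence
$$\text{every variable common to }\pi\text{ and }\pi'\text{ occurs in }C\text{, or in both }A\text{ and }B.\tag{$*$}$$

Restricting a substitution to the two blocks gives $R_j(\pi'')\subseteq R''_j$. Conversely, take $X,Y,Z,\tau$ as in (c), and substitutions $\sigma,\sigma'$ witnessing $(X,Z)\in R_j$ and $(Z,Y)\in R'_j$. They agree on the variables of $C$, since $\sigma C=Z=\sigma'C$. Both agree with $\tau$ on the variables common to $A$ and $B$. By $(*)$ they combine into one substitution, so $(X,Y)\in R_j(\pi'')$.

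Finally, two occurrences of a compound type in $\pi''$ share a variable. By $(*)$ they lie both in $\pi$, both in $\pi'$, or one in $A$ and one in $B$. ∎

A *gluing tree* is a derivation by the gluing rule whose leaves are summaries of blocks with two entries. It is *complete* if, for its root $(a:A,\Theta,b:B;R_1,R_2)$, the sequent $A,\Theta,B\vdash s$ is derivable.

A frame of width at most $m$ with at least two words is a block. The grammar $G_j$ generates it exactly when its relation $R_j$ is non-empty.

**Proposition 5.3.**

1. *The root of a complete gluing tree with $t$ leaves is a summary of a frame with $t+1$ words. Up to renaming, the types of that frame are the types in the leaves.*
2. *Every frame of width at most $m$ with at least two words arises in this way, from a tree whose leaves are its pairs of consecutive entries.*

*Both statements hold for reduced frames if we admit only tuples whose pair of end types is reduced.*

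*Proof.* (1) Apply Lemma 5.2 from the leaves to the root, renaming hidden variables apart at each step. The root is a summary of a block with $t+1$ entries. By cut, the types of this block derive $s$. Each atom occurs at most twice in the resulting sequent, so the sequent is balanced by Proposition 3.2.

(2) Write $F[i,j]$ for the entries of the frame from position $i$ to position $j$. We first show that a block $F[i,j]$ with $j>i+1$ splits into two blocks. Let $l$ be the largest position strictly between $i$ and $j$ that is linked to $i$. If there is none, let $l=i+1$.

By Lemma 4.4, no position strictly between $i$ and $l$ is linked beyond $l$. So $F[i,l]$ is a block. A position strictly between $l$ and $j$ is not linked to $i$, by the choice of $l$. Nor is it linked to an inner position of the block $F[i,l]$. So $F[l,j]$ is a block too.

We now prove the following by induction on $j-i$.

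> If $F[i,j]$ is a block and $\Gamma,B_i,\dots,B_j,\Delta\vdash s$ is any derivable balanced sequent, then some gluing tree over the consecutive pairs of $F[i,j]$ ends in a summary of $F[i,j]$ for which $\Gamma,B_i,\Theta,B_j,\Delta\vdash s$ is derivable and balanced.

*Induction basis.* If $j=i+1$, take a leaf.

*Induction step.* Split at $l$. Apply the hypothesis to $F[i,l]$, and then to $F[l,j]$ in the resulting sequent. We obtain a derivable balanced sequent
$$\Gamma,B_i,\Theta,B_l,\Theta',B_j,\Delta\vdash s.$$
Let $\Theta''$ be an interpolant for $\Theta,B_l,\Theta'$, given by Proposition 3.3. Each of its atoms occurs once inside that segment and once outside it, hence only once in $\Theta''$. The sequent $\Gamma,B_i,\Theta'',B_j,\Delta\vdash s$ is derivable and contains each atom at most twice, so it is balanced. By Lemma 5.2 the gluing rule applies and gives a summary of $F[i,j]$.

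Taking the whole frame, with $\Gamma$ and $\Delta$ empty, proves (2). The reduced version follows from the last assertion of Lemma 5.2. ∎

### 5.2 Inclusion Algorithm

- **Input:** Lambek grammars $G_1,G_2$.
- **Output:** whether $S(G_1)\subseteq S(G_2)$.

**Step 1.** Let $m$ be the greatest length of a type of $G_1$. Answer *no* if some one-word frame belongs to $S(G_1)$ but not to $S(G_2)$.

**Step 2.** Starting from the summaries of blocks with two entries, compute the closure under the gluing rule, up to renaming. For $S=\mathrm{RFL}$, admit only tuples whose pair of end types is reduced.

**Step 3.** Answer *no* if some resulting tuple has $A,\Theta,B\vdash s$ derivable, $R_1\ne\emptyset$ and $R_2=\emptyset$. Otherwise answer *yes*.

**Theorem 5.4.** *For each of $\mathrm{FL}$, $\mathrm{RFL}$, $\mathrm{PL}$ and $\mathrm{NPL}$, inclusion between the languages of two given Lambek grammars is EXPTIME-complete.*

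*Proof.* Every frame of $G_1$ has width at most $m$, so the algorithm is correct by Proposition 5.3.

Let $N$ be the size of the input. The types $A,\Theta,C,\Theta',B,\Theta''$ of a rule instance have total length $O(m)$, which leaves $2^{O(m\log(m+1))}$ choices up to renaming. There are $2^{O(N^2)}$ choices for the words and relations. Each instance can be checked in exponential time, so the closure can be computed in exponential time. Proposition 4.5 transfers the result to $\mathrm{PL}$ and $\mathrm{NPL}$.

For hardness we reduce from inclusion of nondeterministic finite tree automata, which is EXPTIME-hard [Sei90]. Treat states as variables. For each transition $f(q_1,\dots,q_r)\to q$, assign to $f$ the type $(\cdots(q/q_r)/\cdots)/q_1$. If $q$ is final, also assign the same type with result $s$.

A $\beta$-normal deduction of an atom from these types is a word applied to deductions of atoms. The $\beta$-normal structures therefore have no introduction nodes, and they are exactly the accepted trees in curried form. Each of the four inclusions is then equivalent to inclusion of the automata. ∎

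## 6 k-Valued Lambek Grammars

### 6.1 An Infinite Ascending Chain

Put $X_0=x$ and $X_{n+1}=X_n/q$. For $n\ge1$ consider the rigid grammar
$$K_n:\qquad a\mapsto s/X_n,\qquad b\mapsto X_n,\qquad c\mapsto(q/q)/q,\qquad d\mapsto q.$$

**Lemma 6.1.** *A normal structure of $K_n$ with $h$ introduction nodes has $h\le n$ and has yield $abu$, where $u\in\{c,d\}^{2i}$ for some $i$. Either $h\le i$, or else $i\ge1$, $h=i+1$ and $u=d^ic^i$. The second alternative occurs for every $i$ with $1\le i<n$.*

*Proof.* The word $a$ must be applied to a deduction of $X_n$. That deduction consists of $h\le n$ introductions, discharging hypotheses of type $q$, applied to a deduction of $X_{n-h}$ with head $b$. The head has exactly $h$ arguments. Each is a binary tree in prefix notation, with $c$ at its internal nodes and with $d$ or hypotheses at its leaves. The hypotheses are the last $h$ leaves.

If there are $i$ occurrences of $c$, these trees have $i+h$ leaves, of which $i$ are $d$. If $h=0$, then $i=0$.

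If $h\ge1$, normality says that the last tree is not a single hypothesis. It therefore begins with $c$. Since all hypotheses follow all words, it contains all $h$ hypotheses. This gives $i\geq1$ and $h\le i+1$. Equality holds exactly when the last tree contains every $c$ and no $d$, so that the other $i$ trees are single $d$'s. This structure exists whenever $2\le i+1\le n$. ∎

**Corollary 6.2.** *The structure languages of rigid Lambek grammars have infinite elasticity, whether or not only normal structures are counted.*

*Proof.* The substitution $x\mapsto x/q$ sends $K_n$ to $K_{n+1}$, so the languages increase with $n$. They increase strictly, because $K_{n+1}$ has a normal structure with $n+1$ introductions and $K_n$ has none. ∎

### 6.2 Traces and Test Sets

We replace finite elasticity by a finiteness property relative to the target. Address the nodes of a type by their paths from the root. Let $P$ be a finite non-empty set of pairs consisting of a word and a path. A frame *lies within* $P$ if $(a_i,p)\in P$ for every node $p$ of every $B_i$. The *trace* of $G$ on a set $\mathcal F$ of frames is $S(G)\cap\mathcal F$.

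**Lemma 6.3.** *The grammars of $\mathcal G_k$ have at most $(6k|P|)^{k|P|}$ different traces on the frames lying within $P$. In particular, for each $M$ they have finitely many traces on the frames of width at most $M$.*

*Proof.* Number the types of each word. A *slot* is a triple $(a,j,p)$ with $(a,p)\in P$ and $1\le j\le k$. It holds the subtype at $p$ of the $j$-th type of $a$, if there is one.

Record for each slot whether it is empty, holds $s$, holds a variable, or holds a compound type, and in the last case record the main connective. Record also the first slot with the same content. There are at most $(6k|P|)^{k|P|}$ such records.

A frame within $P$ is generated exactly when one can choose indices $j_1,\dots,j_n$ such that:

- for each node $p$ of $B_i$, the slot $(a_i,j_i,p)$ is non-empty;
- where $B_i$ has a connective or $s$, the content of that slot has the same main symbol;
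- the slots corresponding to the two occurrences of each variable have equal contents.

These conditions depend only on the record. For the last assertion, let $P$ pair every word with every path of length less than $M$. ∎

**Corollary 6.4.** *Let $G$ have size $N\ge1$. The grammars of $\mathcal G_k$ have at most $(6kN)^{kN}$ traces on $S(G)$. There is a finite set $D_G\subseteq S(G)$ such that, for every $G'\in\mathcal G_k$,*
$$D_G\subseteq S(G')\quad\Longrightarrow\quad S(G)\subseteq S(G').$$

*Proof.* Let $P$ consist of the pairs $(a,p)$ such that $p$ is a node of a type in $G(a)$. Then $|P|\le N$, and every frame of $G$ lies within $P$. For each trace other than $S(G)$ itself, put into $D_G$ one frame of $S(G)$ that it misses. ∎

### 6.3 Short Frames of a Given Width

The bound in the next lemma does not depend on the size of the grammar. This independence is what makes learning from one bit possible.

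**Lemma 6.5.** *There is a constant $\gamma$, depending only on $k$ and $\Sigma$, with the following property. Let $G\in\mathcal G_k$ and $n_0\ge1$. If $S(G)$ contains a frame of width exactly $m$ with more than $n_0$ words, then it contains a frame of width exactly $m$ whose number $n$ of words satisfies*
$$n_0<n\le 2^{\gamma n_0 2^{m^2}}.$$

*Proof.* Use the gluing trees of Section 5 with $G_1=G_2=G$ and this value of $m$, in their reduced version if $S=\mathrm{RFL}$. A relation $R_j$ is a subset of some $G(a)\times G(b)$. So, up to renaming, there are at most $|\Sigma|^2\,2^{k^2}\,2^{O(m\log(m+1))}$ summaries.

Label each node of a gluing tree with three data:

- its summary, up to renaming;
- whether some leaf of its subtree has an end type of length $m$;
- the number $\min(t,n_0)$, where $t$ is the number of leaves of its subtree.

For a suitable $\gamma$ there are at most $Q=\gamma n_02^{m^2}$ labels. The last two data at a node are determined by those at its children.

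By Proposition 5.3(2), some complete tree has $R_1\neq\emptyset$ at its root, with the last two data equal to *yes* and $n_0$. Take a smallest such tree. No label is repeated along a branch. Otherwise we could replace the larger of the two subtrees by a renamed copy of the smaller, without changing the label of the root.

The tree therefore has at most $2^{Q-1}$ leaves, and it has at least $n_0$. Proposition 5.3(1) gives the required frame. ∎

## 7 Learning k-Valued Lambek Grammars from Structures

### 7.1 KLG Algorithm

Fix effective enumerations of the frames and of $\mathcal G_k$. For distinct sets $L,L'$ of frames, write $L\prec L'$ if the first frame in their symmetric difference belongs to $L'$. This is a linear order extending proper inclusion.

We can decide whether $S(G)\prec S(G')$. First test equality by Theorem 5.4. If the languages differ, search for the first frame that distinguishes them.

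Steps 1 and 2 below are the constructions of [BP90] and [Kan98], as suggested for frames in [BR14]. Steps 3 and 4 use Theorem 5.4.

- **Input:** a finite set $D$ of frames, reduced if $S=\mathrm{RFL}$.
- **Output:** a grammar $\mathrm{KLG}(D)\in\mathcal G_k$ generating $D$, if there is one.

**Step 1.** Rename the frames so that they have disjoint variables. Collect all their entries into a grammar $\mathrm{GF}(D)$.

**Step 2.** In every possible way, partition the types of each word into at most $k$ classes. Whenever the classes are simultaneously unifiable, apply a most general unifier to $\mathrm{GF}(D)$. Call the resulting finite set of grammars $V(D)$, and fail if it is empty.

**Step 3.** Choose $H\in V(D)$ for which $S(H)$ is $\prec$-least.

**Step 4.** Return the first $G\in\mathcal G_k$ with $S(G)=S(H)$.

### 7.2 Properties of KLG

**Lemma 7.1.** *$\mathrm{KLG}(D)$ exists exactly when some $k$-valued grammar generates $D$. Its language is then the $\prec$-least of all languages $S(G)\supseteq D$ with $G\in\mathcal G_k$.*

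*Proof.* Every member of $V(D)$ is $k$-valued and generates $D$.

Conversely, let $G\in\mathcal G_k$ generate $D$. The frames have disjoint variables, so a single substitution $\sigma$ satisfies $\sigma[\mathrm{GF}(D)]\subseteq G$. Group the types of each word according to their images under $\sigma$. This is one of the partitions of Step 2, and $\sigma$ factors through its most general unifier. Hence $\tau[H]\subseteq G$ for some $H\in V(D)$ and some $\tau$. It follows that $S(H)\subseteq S(G)$, and so $S(H)\preceq S(G)$. ∎

**Theorem 7.2.** *For every $k$, the function*
$$\varphi(F_0,\dots,F_n)=\mathrm{KLG}(\{F_0,\dots,F_n\})$$
*learns $\mathcal G_k$ from the languages $S(G)$. It is computable, prudent, responsive, consistent, set-driven and conservative. On a target of size $N$ it changes its output fewer than $(6kN)^{kN}$ times. The same holds for product-free grammars presented by all their proof-tree structures, or by the normal ones.*

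*Proof.* Computability, prudence and set-drivenness hold by construction. Responsiveness and consistency follow from Lemma 7.1.

If the current output generates a new example, its language is still the $\prec$-least one containing the data. Step 4 then returns the same grammar, so $\varphi$ is conservative.

Now enumerate $S(G)$, with $G\in\mathcal G_k$. Eventually the data contain the set $D_G$ of Corollary 6.4. From then on, $S(G)$ is included in every $k$-valued language containing the data. The output is therefore the first grammar with language $S(G)$.

An output is abandoned only when it misses an example, and all later outputs generate that example. Successive distinct outputs thus have pairwise different traces on $S(G)$. Corollary 6.4 bounds their number.

For proof-tree structures, compose $\varphi$ with the map of Proposition 4.5. ∎

## 8 Learning k-Valued Lambek Grammars from Annotated Strings

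### 8.1 Annotations

An *annotation* is a computable function $\alpha$ from frames to natural numbers, or to other finite objects. The *annotated string* of a frame $F$ is the pair $(\mathrm{yield}(F),\alpha(F))$. The learner now receives an enumeration of
$$S_\alpha(G)=\{(\mathrm{yield}(F),\alpha(F))\mid F\in S(G)\}.$$
It must converge to a grammar with the same annotated strings. By Lemma 4.3, that grammar also has the same string language.

Fix a computable, non-decreasing, unbounded function $g$ with $g(n)=O(\log\log\log n)$. The iterated logarithm $\log^*n$ will do.

**Definition 8.1** (Separating annotation). A frame with $n$ words is *wide* if its width exceeds $g(n)$. An annotation is *separating* if, for each $m$, only finitely many frames of width at most $m$ have the same annotated string as some wide frame.

**Example 8.2.** Let $\chi(F)=1$ if $F$ is wide, and $\chi(F)=0$ otherwise. A wide frame of width at most $m$ has a bounded number of words, so there are finitely many such frames. Hence the bit $\chi$ is separating.

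For the same reason, every annotation that determines $\chi$ together with the yield is separating. Examples are the width and the whole frame. Another is the undirected $\lambda$-term of a $\beta$-normal structure, since the lengths of the types in Proposition 4.5 do not depend on directions.

### 8.2 Learnability

Put $G[w]=\{e\mid(w,e)\in S_\alpha(G)\}$. This finite set is computable from $G$ and $w$. Order strings by length and then lexicographically. We say that $G'$ *falls short of $G$ at $w$* if
$$G'[w]\subsetneq G[w]\qquad\text{and}\qquad G'[u]=G[u]\ \text{ for all }u<w.$$
Let $W(G)$ be the set of strings at which some member of $\mathcal G_k$ falls short of $G$.

**Lemma 8.3.** *If $W(G)$ is finite for every $G\in\mathcal G_k$, then $\mathcal G_k$ is effectively learnable from the languages $S_\alpha(G)$.*

*Proof.* Put $T_G=\bigcup_{w\in W(G)}\{w\}\times G[w]$. This is a finite subset of $S_\alpha(G)$. It can be enumerated by testing all pairs $(G',w)$.

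If $S_\alpha(G')\subsetneq S_\alpha(G)$, then $G'$ falls short of $G$ at the first string where they differ. Hence $T_G\not\subseteq S_\alpha(G')$, and Theorem 2.2 applies. ∎

**Theorem 8.4** (Main theorem). *For every $k$ and every separating annotation $\alpha$, the $k$-valued Lambek grammars, with or without product, are effectively learnable from $\alpha$-annotated strings. This holds whether the annotations come from all frames or only from reduced frames. In particular, the single bit $\chi$ suffices for every $k$.*

*Proof.* Fix $G\in\mathcal G_k$. By Lemma 8.3 it is enough to show that $W(G)$ is finite.

The frames of $G$ have bounded width and $\alpha$ is separating. So there is $n_0\ge1$ such that no member of $S_\alpha(G)$ with more than $n_0$ words is the annotated string of a wide frame.

Let $\lambda(m)=2^{\gamma n_02^{m^2}}$ be the bound of Lemma 6.5. Since $g(\lambda(m))=O(\log m)$, there is $M$ such that $g(\lambda(m))<m$ for all $m>M$. A frame of width $m>M$ with at most $\lambda(m)$ words is therefore wide.

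Let $G'\in\mathcal G_k$ fall short of $G$ at a string $w$ with $|w|>n_0$. We claim the following.

> Every frame of $S(G')$ whose yield $u$ satisfies $u\le w$ and $|u|>n_0$ has width at most $M$.

Suppose that such a frame has width $m>M$. If $|u|\le\lambda(m)$, the frame is itself wide. Otherwise Lemma 6.5 gives a wide frame of $S(G')$ with more than $n_0$ words and fewer than $|u|$ words.

In both cases $S(G')$ contains a wide frame $F'$ whose yield $u'$ satisfies $u'\le w$ and $|u'|>n_0$. But then $\alpha(F')\in G'[u']\subseteq G[u']$, contrary to the choice of $n_0$. This proves the claim.

Let $\mathcal T$ be the trace of $G'$ on the frames of width at most $M$. Write $\mathcal T[u]$ for the set of annotations of its members with yield $u$. By the claim, $\mathcal T[u]=G'[u]$ whenever $u\le w$ and $|u|>n_0$. Thus $w$ is the first string longer than $n_0$ for which $\mathcal T[w]\ne G[w]$.

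So $w$ is determined by $\mathcal T$. The numbers $n_0$ and $M$ do not depend on $G'$, and Lemma 6.3 leaves finitely many possibilities for $\mathcal T$. There are also finitely many strings of length at most $n_0$. Hence $W(G)$ is finite. ∎

If proofs are not required to be $\eta$-reduced, a second family of annotations works. Call $\alpha$ *finite-to-one* if each annotated string comes from finitely many frames. By Proposition 4.5, the number of discharged hypotheses of a $\beta$-normal structure is finite-to-one. So is its underlying tree with all rule labels erased. The next proof adapts Shinohara's argument for grammars with boundedly many rules [Shi90].

**Theorem 8.5.** *If $\alpha$ is finite-to-one, then $\mathcal G_k$ is effectively learnable from the languages $\mathrm{FL}_\alpha(G)$.*

*Proof.* Fix $G$. For each string $u$, finitely many frames have their annotated string in $\{u\}\times G[u]$. Let $\ell(u)$ bound their widths. For a grammar $H$, let $u_H$ be the first string $u$ with $G[u]\not\subseteq H[u]$, if there is one.

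Let $\mathcal H_0$ contain only the empty grammar. Let $\mathcal H_{j+1}$ consist of the $k$-valued grammars obtained from some $H\in\mathcal H_j$, with $u_H$ defined, by adding one or more new assignments of length at most $\ell(u_H)$. By induction each $\mathcal H_j$ is finite up to renaming, and it is empty for $j>k|\Sigma|$. So finitely many strings $u_H$ arise. We show that they include all of $W(G)$.

Let $G'\in\mathcal G_k$ fall short of $G$ at $w$. Choose $H\subseteq G'$ with $H\in\mathcal H_j$ and $j$ maximal. Since $H[w]\subsetneq G[w]$, the string $u=u_H$ exists and $u\le w$.

Suppose that $u<w$. Then $G'[u]=G[u]\not\subseteq H[u]$. Hence $G'$ assigns to the words of $u$ types $A_1,\dots,A_n$ that derive $s$, using at least one assignment outside $H$.

By Lemma 4.3, $G'$ has a frame with yield $u$ and width $\max_i|A_i|$. Its annotation lies in $G[u]$, so every $|A_i|$ is at most $\ell(u)$. Adding these assignments to $H$ gives a member of $\mathcal H_{j+1}$ contained in $G'$, a contradiction. Thus $w=u_H$, and Lemma 8.3 applies. ∎

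### 8.3 Negative Results

**Proposition 8.6.** *Over an alphabet with at least three words, no annotation makes the class of all Lambek grammars learnable.*

*Proof.* Consider the grammars
$$\begin{aligned}
G_n&:\quad b\mapsto p_0,\qquad a\mapsto p_{j+1}/p_j\ \ (0\le j<n),\qquad c\mapsto s/p_j\ \ (0\le j\le n),\\
G_\infty&:\quad b\mapsto p,\qquad a\mapsto p/p,\qquad c\mapsto s/p.
\end{aligned}$$
The grammar $G_\infty$ has exactly one frame for each string $ca^jb$, and these frames are reduced. The grammar $G_n$ generates exactly those with $j\le n$. So $S_\alpha(G_\infty)$ is a limit point, for every $\alpha$. ∎

The last proposition shows that Theorem 8.5 fails for normal structures. Consequently, "separating" cannot be replaced by "finite-to-one" in Theorem 8.4.

**Proposition 8.7.** *Let $k\ge6$ and $|\Sigma|\ge4$. The product-free $k$-valued grammars are not learnable from the pairs $(w,h)$, where $w$ is the yield of a normal structure and $h$ is its number of discharged hypotheses.*

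*Proof.* For an atom $t$ write $t^\uparrow=r/(t\backslash r)$. Using variables distinct from those of $K_n$, define
$$\begin{aligned}
H:\quad&a\mapsto s/p; &&b\mapsto p,\ p/p'; &&c,d\mapsto p,\ p/p',\ p'/p,\ p'/p^\uparrow;\\
J:\quad&a\mapsto s/y^\uparrow; &&b\mapsto y/z^\uparrow; &&c\mapsto e;\qquad d\mapsto z/e,\ (z/e)/z^\uparrow.
\end{aligned}$$
The grammars $H\cup J$ and $H\cup K_n$ are 6-valued.

No lexical type has final result $r$. A normal deduction of $t^\uparrow$ from words must therefore deduce $t$ from those words, apply a hypothesis $t\backslash r$, and discharge it. This uses exactly one introduction and creates no redex. The components have disjoint final results apart from $s$. So in either union, the type chosen for the initial $a$ determines the component used in the whole deduction.

It follows that $H$ contributes exactly the pairs $(w,h)$ with
$$w\in a\,(\{b,c,d\}\{c,d\})^i\,\{b,c,d\},\qquad 0\le h\le i.$$
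Likewise $J$ contributes exactly the pairs $e_i=(abd^ic^i,\ i+1)$ with $i\ge1$. None of these comes from $H$.

By Lemma 6.1, the pairs of $H\cup K_n$ are those of $H$ together with $e_1,\dots,e_{n-1}$. These languages increase strictly, and their union is the language of $H\cup J$. Theorem 2.1 applies. ∎

## 9 Conclusion and Further Research

The learnability of Lambek grammars requires neither rigidity nor complete proofs. Any fixed bound on the number of types per word is enough, and one bit of each normal proof is enough. Neither the bound nor the bit can be dropped. When complete structures are available, the decidability of inclusion gives a consistent, conservative and set-driven learner for the structure language itself.

These results concern identification in the limit, and we make no claim of practical efficiency. The learner of Theorem 8.4 works by enumeration, and the threshold $g$ grows very slowly. It would be useful to know the fastest-growing threshold for which the theorem remains true.

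Two further cases are left open. We do not know whether the trees of *normal* proofs, with their rule labels erased, suffice for learning. Nor do we know whether Proposition 8.7 extends to rigid grammars.
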